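# Information complexity of inverse problems in Hilbert scales. Sharp bounds for fixed and adaptive designs

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05, 62C20, 65J20.

*Key words and phrases.* Ill-posed problems, information complexity, Gaussian white noise, adaptive design, Pinsker's constant.

**Abstract.** We ask how many noisy observations along orthonormal functionals are needed to solve an ill-posed equation within a given factor $C>1$ of the best accuracy. The solution lies in a known ball of a Hilbert scale whose generator has linearly growing eigenvalues. The operator obeys a two-sided link condition, but need not commute with the generator. For bounded noise we obtain an exact formula. For Gaussian white noise of level $\delta$ we characterize the minimal errors up to a factor $1+o(1)$ and $\lceil\log^2\delta\rceil$ additional observations.

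Under further assumptions of asymptotic commutation and regular spectral behavior we compute the asymptotic constants of the complexity. For white noise, adaptive designs then have a strictly smaller constant than fixed ones, for every $C>1$. The best bound for the gain is the factor $1+1/(2s)$, where $s$ is the effective smoothness. The equations of Abel and Symm serve as examples.

## 1. Introduction and statement of the main problem

An ill-posed equation with noisy data can be solved only up to a certain accuracy, and finitely many observations suffice to come close to it. For problems in Hilbert scales, Mathé and Pereverzev [12] found the order of the required number, the information complexity. Their theorem leads to two questions.

The first concerns the exact size of this number. An order estimate does not show how it depends on the tolerated loss of accuracy, or which features of the operator matter. The second is whether it pays to choose each observation in the light of the previous ones. This turns out to affect only the constant, so the two questions must be treated together.

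Let $A$ be a compact injective operator in a real Hilbert space $X$, and let $\{X^\lambda\}$ be the scale generated by an operator $L$. The unknown $x$ satisfies $\|x\|_\mu\le R$, and the error is measured in $X^\nu$. A *design* is an orthonormal system $\varphi_1,\dots,\varphi_n$ in $X$. It produces the data

$$y_i=\langle Ax,\varphi_i\rangle+\delta\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$

For *deterministic noise*, $\xi_i=\langle\xi,\varphi_i\rangle$ with $\|\xi\|\le1$, and we take the worst error over $x$ and $\xi$. For *white noise*, the $\xi_i$ are independent standard normal variables, and we take the worst root mean square error over $x$. The design is either *fixed* or *adaptive*. In the latter case $\varphi_i$ is a measurable function of $y_1,\dots,y_{i-1}$, and the system is orthonormal for every outcome. Thus no observation is repeated. A method consists of a design and a measurable map from the data to $X^\nu$. Both may depend on $A$ and on all parameters of the problem.

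Let $r_n^{det}$ and $r_n^{ran}$ be the minimal errors for fixed designs of size $n$ under deterministic and white noise, respectively. Let $r_n^{ada}$ be the minimal error for adaptive designs under white noise. Put $e^{det}=\inf_nr_n^{det}$ and $e^{ran}=\inf_nr_n^{ran}$. For $C>1$ the information complexities are

$$N_C^{det}=\min\{n: r_n^{det}\le Ce^{det}\},\quad N_C^{ran}=\min\{n: r_n^{ran}\le Ce^{ran}\},\quad N_C^{ada}=\min\{n: r_n^{ada}\le Ce^{ran}\}.$$

If $A$ acts along the scale with step $a$ and $C$ is large enough, then [12, Thm. 2] gives

$$N_C^{det}\asymp\delta^{-\frac1{\mu+a}},\qquad N_C^{ran}\asymp\delta^{-\frac1{\mu+a+1/2}}. \tag{1.2}$$

The second relation is proved there when $A^*A$ and $L$ have the same eigenvectors.

Later complexity bounds are due to Mathé and Pereverzev [13] and Mathé and Hofmann [11]. To our knowledge they do not determine the constants in (1.2). Sharp results are known for several neighboring problems. For deterministic noise and given information we refer to Melkman and Micchelli [14] and Foucart and Liao [5], and for diagonal problems to Magaril-Il'yaev and Osipenko [10] and Plaskota [18]. For white noise and complete diagonal data, the exact constant of the error comes from Pinsker's theorem [17], see also [3]. Johnstone and Silverman [7] study the effect of prescribed discretizations. Belitser [2] allocates repeated observations among given coordinates for linear estimators. Juditsky and Nemirovski [8] and Pathak, Wainwright and Xiao [16] compare linear and arbitrary estimators for a given, not necessarily diagonal, observation scheme. Here we optimize over all designs of size $n$ and all estimators at once.

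Our results are as follows.

- Under the conditions (2.1), (2.2) below, which are among the assumptions of [12], Theorem 1 gives $r_n^{det}$ and $N_C^{det}$ exactly, for every $n$ and $\delta$.
- Under the same conditions, Theorem 2 reduces $r_n^{ran}$ and $r_n^{ada}$ to extremal problems for linear operators, up to a factor $1+o(1)$ and $\lceil\log^2\delta\rceil$ observations. In particular, the second relation in (1.2) holds without commutation, for every $C>1$, and also for adaptive designs.
- Under the additional Assumption A of Section 5, which admits non-commuting operators, Theorem 3 gives
$$N_C^{ran}\sim\kappa_Cm_\delta,\qquad N_C^{ada}\sim\kappa_C^{ada}m_\delta,\qquad \frac{2(\mu-\nu)}{2(\mu-\nu)+1}\,\kappa_C\le\kappa_C^{ada}<\kappa_C .$$
Here $\sim$ means that the ratio tends to $1$. The number $m_\delta$ is an explicit multiple of $\delta^{-1/(\mu+a+1/2)}$, and both constants are determined. Theorem 4 is the counterpart for deterministic noise. It needs $\nu>-a$ and one more spectral condition.

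## 2. Formulation in Hilbert scales

Let $Lf_k=\ell_kf_k$, where $\{f_k\}$ is an orthonormal basis of $X$ and $0<\ell_1\le\ell_2\le\dots$, and let $\|x\|_\lambda=\|L^\lambda x\|$. Throughout the paper we assume

$$\ell_k\asymp k \tag{2.1}$$

and, for some $a,d,D>0$,

$$d\|x\|_{-a}\le\|Ax\|\le D\|x\|_{-a},\qquad x\in X. \tag{2.2}$$

We fix $\mu>0$ and $-a\le\nu<\mu$. The effective smoothness and the degree of ill-posedness are

$$s=\mu-\nu>0,\qquad b=\nu+a\ge0 .$$

We write $\Pi_m$ for the orthogonal projection onto the span of $f_1,\dots,f_m$, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Eigenvalues $\lambda_j(\cdot)$ and singular numbers $s_j(\cdot)$ are listed in decreasing order. The letter $c$ denotes positive constants independent of $\delta$, $n$ and $m$.

By (2.2), $AL^a$ extends to a bounded operator $S$, and

$$G:=S^*S\quad\text{satisfies}\quad d^2I\le G\le D^2I .$$

For $S^+=G^{-1}S^*$ we have $S^+S=I$ and $S^+(S^+)^*=G^{-1}$. Substitute $v=L^\mu x$ and put

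$$T=L^{-s},\qquad K=SL^{-s-b}.$$

Then $Ax=Kv$, and the task is to recover $Tv=L^\nu x$ in the norm of $X$, given that $\|v\|\le R$. We work in this form from now on. The truncation operators $B_m=L^b\Pi_mS^+$ have rank $m$ and satisfy

$$\|T-B_mK\|=\ell_{m+1}^{-s},\qquad\|B_m\|\le\ell_m^b/d . \tag{2.3}$$

## 3. Minimal errors: Deterministic noise

We start from the following duality of Melkman and Micchelli [14], see also [18, Sect. 2.6] and [5].

**Proposition 1.** *For bounded operators $T,N$ on a Hilbert space and $R,\delta>0$,*

$$\sup\{\|Tv\|^2:\|v\|\le R,\ \|Nv\|\le\delta\}=\inf\{\alpha R^2+\beta\delta^2:\alpha,\beta\ge0,\ T^*T\le\alpha I+\beta N^*N\}.$$

We apply it to $N=QK$, where $Q$ projects onto the span of the design. The next lemma shows that a bound on the rank of $Q$ restricts only $\alpha$.

**Lemma 1.** *Let $T^2\le\alpha I+\beta K^*K$ with $\alpha\ge\ell_{n+1}^{-2s}$ and $\beta\ge0$. For every $\varepsilon>0$ there is an orthogonal projection $Q$ of rank $n$ such that $T^2\le(\alpha+\varepsilon)I+\beta K^*QK$.*

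*Proof.* The operator $Y=(\alpha+\varepsilon)I+\beta K^*K-T^2$ satisfies $Y\ge\varepsilon I$. On $\ker\Pi_n$ we have $\langle Yv,v\rangle\ge\beta\|Kv\|^2$. Hence $\sqrt\beta KY^{-1/2}$ is a contraction on a subspace of codimension $n$, and its $(n+1)$st singular number is at most $1$. Let $Q$ project onto the span of the $n$ leading left singular vectors of $KY^{-1/2}$. Then $\beta K^*(I-Q)K\le Y$, which is the assertion. □

For $\alpha>0$ let

$$\beta(\alpha)=\min\{\beta\ge0: T^2\le\alpha I+\beta K^*K\}.$$

This function is finite by (2.2). It is non-increasing and convex, hence continuous.

**Theorem 1.** *Assume (2.1) and (2.2). For all $n\ge0$ and $\delta>0$,*

$$(r_n^{det})^2=\min_{\alpha\ge\ell_{n+1}^{-2s}}\{\alpha R^2+\beta(\alpha)\delta^2\}, \tag{3.1}$$

*and adaptive designs give the same value. Consequently, for $C>1$,*

$$N_C^{det}=\#\{k:\ell_k^{-2s}>\alpha_C\},$$

*where $\alpha_C$ is the largest $\alpha$ with $\alpha R^2+\beta(\alpha)\delta^2\le(Ce^{det})^2$.*

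*Proof.* Take any adaptive method, and let $Q$ belong to the design it uses when all data vanish. If $\|v\|\le R$ and $\|QKv\|\le\delta$, then $\pm v$ with noise $\xi=\mp QKv/\delta$ both produce zero data. So the error is at least $\|Tv\|$.

Now suppose $T^2\le\alpha I+\beta K^*QK$. Since $\ker QK$ has codimension at most $n$, we get $\alpha\ge\ell_{n+1}^{-2s}$. Since $Q\le I$, we get $\beta\ge\beta(\alpha)$. Proposition 1 gives the lower bound in (3.1).

Conversely, let $\alpha\ge\ell_{n+1}^{-2s}$ and $\beta=\beta(\alpha)$, and take $Q$ from Lemma 1. With $y=Kv+\delta\xi$, let $\hat v$ minimize the Tikhonov functional

$$\Psi(v')=(\alpha+\varepsilon)\|v'\|^2+\beta\|QKv'-Qy\|^2 .$$

Then

$$\|T(v-\hat v)\|^2\le(\alpha+\varepsilon)\|v-\hat v\|^2+\beta\|QK(v-\hat v)\|^2=\Psi(v)-\Psi(\hat v)\le(\alpha+\varepsilon)R^2+\beta\delta^2 .$$

Letting $\varepsilon\to0$ proves (3.1). By (3.1), $r_n^{det}\le Ce^{det}$ holds exactly when $\ell_{n+1}^{-2s}\le\alpha_C$. □

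*Remark 1.* The method above is the discretized Tikhonov regularization of [12, Sect. 5], with penalty norm $\|\cdot\|_\mu$. It is shown there to be order optimal under approximation conditions on the design. With the designs of Lemma 1 its error comes arbitrarily close to $r_n^{det}$.

## 4. Minimal errors: White noise

An operator $B$ of rank at most $n$ defines a linear method: observe along an orthonormal basis of the range of $B^*$ and return $\sum_iy_iB\varphi_i$. Its mean square error at $v$ is $\|(T-BK)v\|^2+\delta^2\|B\|_{HS}^2$. We put

$$\Lambda_n^2=\inf_{\operatorname{rank}B\le n}\{R^2\|T-BK\|^2+\delta^2\|B\|_{HS}^2\},\qquad\Lambda_\infty=\inf_n\Lambda_n .$$

If $v$ is centered Gaussian with covariance $\Sigma$, the average squared error of $B$ is

$$\Phi(B,\Sigma)=\operatorname{tr}\big((T-BK)\Sigma(T-BK)^*\big)+\delta^2\|B\|_{HS}^2 .$$

For $k\ge1$ let $\mathcal S_k=\{\Sigma:0\le\Sigma\le(R^2/k)I,\ \operatorname{tr}\Sigma\le R^2\}$, and put

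$$\Gamma_n^2=\sup_{\Sigma\in\mathcal S_1}\ \inf_{\operatorname{rank}B\le n}\Phi(B,\Sigma).$$

Completing the square in $B(K\Sigma K^*+\delta^2I)^{1/2}$ and truncating the singular value decomposition, as in [21], gives

$$\Gamma_n^2=\sup_{\Sigma\in\mathcal S_1}\Big\{\operatorname{tr}(T\Sigma T)-\sum_{j\le n}s_j^2\big(T\Sigma K^*(K\Sigma K^*+\delta^2I)^{-1/2}\big)\Big\}. \tag{4.1}$$

In particular, $\Gamma_n^2$ is a convex non-increasing function of $n$. We abbreviate $n_\delta=\delta^{-1/(\mu+a+1/2)}$, so that $\delta^2=n_\delta^{-2s-2b-1}$.

**Lemma 2.** *For $\delta\le1$ and $n\ge1$ we have $\Lambda_\infty\asymp n_\delta^{-s}$ and*

$$c\,(n^{-2s}+n_\delta^{-2s})\le\Gamma_n^2\le\Lambda_n^2\le\Lambda_\infty^2+R^2\ell_{n+1}^{-2s}.$$

*Proof.* The middle inequality is clear, and the last one follows on replacing $B$ by $\Pi_nB$. Using (2.3) with $m=\lceil n_\delta\rceil$ gives $\Lambda_\infty\le cn_\delta^{-s}$.

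If $\operatorname{rank}B\le n$, then $\|(T-BK)\Pi_{2n}\|_{HS}^2\ge n\ell_{2n}^{-2s}$. So $\Sigma=R^2\Pi_{2n}/(2n)$ yields $\Gamma_n^2\ge cn^{-2s}$. Next take $\Sigma=R^2(\Pi_{2m}-\Pi_m)/m$. From $\|x-x'\|^2\ge\frac12\|x\|^2-\|x'\|^2$ we obtain

$$\Phi(B,\Sigma)\ge\tfrac12R^2\ell_{2m}^{-2s}+\big(\delta^2-R^2D^2m^{-1}\ell_m^{-2s-2b}\big)\|B\|_{HS}^2 .$$

The bracket is non-negative for a suitable $m\asymp n_\delta$. Hence $\Gamma_n^2\ge cn_\delta^{-2s}$ for all $n$. □

A *random operator* $\mathbf B$ will always take finitely many values, each of finite rank. We set

$$M(\mathbf B)=\mathbf E\,(T-\mathbf BK)^*(T-\mathbf BK),\qquad V(\mathbf B)=\mathbf E\|\mathbf B\|_{HS}^2 .$$

**Lemma 3.** *Let $\mathcal B$ be a non-empty set of finite rank operators. Then*

$$\sup_{\Sigma\in\mathcal S_k}\inf_{B\in\mathcal B}\Phi(B,\Sigma)=\inf_{\mathbf B}\Big\{\frac{R^2}k\sum_{j\le k}\lambda_j(M(\mathbf B))+\delta^2V(\mathbf B)\Big\},$$

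*where $\mathbf B$ runs through the random operators with values in $\mathcal B$. If $\mathcal B$ is convex, non-random operators suffice.*

*Proof.* We use Kneser's theorem [9]: infimum and supremum may be interchanged for a function on a product of convex sets which is affine in each variable, provided the set of the maximizing variable is compact and the function is continuous in that variable.

The trace class is the dual of the compact operators, and $\mathcal S_k$ is weak-$*$ compact in it. The function

$$\mathbf E\,\Phi(\mathbf B,\Sigma)=\operatorname{tr}(\Sigma M(\mathbf B))+\delta^2V(\mathbf B)$$

is affine in $\Sigma$ and in the law of $\mathbf B$. It is weak-$*$ continuous in $\Sigma$, because $M(\mathbf B)$ is compact. The maximum of $\operatorname{tr}(\Sigma M)$ over $\mathcal S_k$ equals $R^2k^{-1}\sum_{j\le k}\lambda_j(M)$. This proves the identity. Finally, Jensen's inequality gives $M(\mathbf E\mathbf B)\le M(\mathbf B)$ and $V(\mathbf E\mathbf B)\le V(\mathbf B)$. □

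For $k=1$ we obtain

$$\Gamma_n^2=\inf_{\operatorname{rank}\mathbf B\le n}\{R^2\|M(\mathbf B)\|+\delta^2V(\mathbf B)\}. \tag{4.2}$$

The next lemma combines two classical arguments. One is Pinsker's use of concentrated Gaussian priors [17]. The other is that adaption does not help on the average under Gaussian measures [18, 22].

**Lemma 4.** *Consider a method with $n$ observations, possibly adaptive, and with error $e$. Let $\mathcal B$ consist of all $B$ such that $B=BQ$ for the projection $Q$ onto one of the designs the method may use. Then for $\Sigma\in\mathcal S_k$ and $0<\varepsilon<1$,*

$$(1-\varepsilon)^2\inf_{B\in\mathcal B}\Phi(B,\Sigma)\le e^2+7R^2\|T\|^2\exp(-\varepsilon^2k/4).$$

*Proof.* Let $v$ be centered Gaussian with covariance $\Sigma'=(1-\varepsilon)^2\Sigma$. Given $v$, the data have a density proportional to

$$\prod_{i\le n}\exp\Big(-\frac{(y_i-\langle Kv,\varphi_i(y_1,\dots,y_{i-1})\rangle)^2}{2\delta^2}\Big).$$

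Hence the posterior at $y$ is the one obtained when the realized design, with projection $Q(y)$, is fixed in advance. For a fixed design the posterior mean is linear, and the posterior covariance does not depend on the data. So the posterior variance of $Tv$ equals $\min_{B=BQ(y)}\Phi(B,\Sigma')$. Since $\Phi(B,\Sigma')\ge(1-\varepsilon)^2\Phi(B,\Sigma)$, every estimator based on these data has average squared error at least the left side of the assertion.

Projecting the output onto the closed convex set $\{Tv:\|v\|\le R\}$ does not increase $e$. After this, the average squared error is at most

$$e^2+4\|T\|^2\,\mathbf E\big[\|v\|^2\mathbf 1_{\|v\|>R}\big].$$

We have $\mathbf E\|v\|\le(1-\varepsilon)R$ and $\|\Sigma'\|\le R^2/k$. Gaussian concentration gives $\mathbf P(\|v\|>R)\le\exp(-\varepsilon^2k/2)$. As $\mathbf E\|v\|^4\le3R^4$, the Cauchy–Schwarz inequality completes the proof. □

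Concentration requires large $k$, and then Lemma 3 does not control the largest eigenvalues of $M(\mathbf B)$ sharply. These can be removed with $k$ further observations.

**Lemma 5.** *Let $\operatorname{rank}\mathbf B\le n$ and $k,m\ge1$. There is a random operator $\mathbf B'$ of rank at most $n+k$, non-random if $\mathbf B$ is, such that*

$$\|M(\mathbf B')\|\le\lambda_{k+1}(M(\mathbf B))+\ell_{m+1}^{-2s},\qquad V(\mathbf B')\le V(\mathbf B)+k\ell_m^{2b}/d^2 .$$

*Proof.* Let $P$ project onto the span of $k$ leading eigenvectors of $M(\mathbf B)$. Let $\mathbf P$ be the orthogonal projection onto the range of $(T-\mathbf BK)P$, which has dimension at most $k$. Put

$$\mathbf B'=(I-\mathbf P)\mathbf B+\mathbf PB_m .$$

Since $(I-\mathbf P)(T-\mathbf BK)P=0$, we have

$$T-\mathbf B'K=(I-\mathbf P)(T-\mathbf BK)(I-P)+\mathbf P(T-B_mK).$$

The two terms have orthogonal ranges. Therefore

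$$M(\mathbf B')\le(I-P)M(\mathbf B)(I-P)+\|T-B_mK\|^2I .$$

In the same way $\|\mathbf B'\|_{HS}^2\le\|\mathbf B\|_{HS}^2+k\|B_m\|^2$. Now use (2.3). □

**Theorem 2.** *Assume (2.1) and (2.2), and let $k_\delta=\lceil\log^2\delta\rceil$. There are numbers $\varepsilon_\delta$, tending to $0$ with $\delta$, such that for all $n\ge1$*

$$(1-\varepsilon_\delta)\Lambda_{n+k_\delta}\le r_n^{ran}\le\Lambda_n,\qquad(1-\varepsilon_\delta)\Gamma_{n+k_\delta}\le r_n^{ada}\le\Gamma_{n-1}. \tag{4.3}$$

*For every $C>1$ we have, as $\delta\to0$,*

$$N_C^{ran}\asymp N_C^{ada}\asymp\delta^{-\frac1{\mu+a+1/2}},\qquad N_C^{ada}\sim\min\{n:\Gamma_n\le C\Lambda_\infty\}.$$

*Proof.* We begin with the lower bounds in (4.3). Apply Lemmas 4, 3 and 5 with $k=k_\delta$, $\varepsilon=k^{-1/8}$ and $m=k\lceil n_\delta\rceil$. In view of (4.2), every adaptive method with error $e$ satisfies

$$\Gamma_{n+k}^2\le\frac{e^2+c\exp(-k^{3/4}/4)}{(1-\varepsilon)^2}+c\,n_\delta^{-2s}\big(k^{-2s}+k^{1+2b}/n_\delta\big).$$

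For a fixed design the set $\mathcal B$ is convex, so the same bound holds for $\Lambda_{n+k}^2$. Since $k^{3/4}\ge|\log\delta|^{3/2}$, both remainders are $o(n_\delta^{-2s})$, uniformly in $n$. By Lemma 2 they can be absorbed into the left side.

The bound $r_n^{ran}\le\Lambda_n$ is clear. For the adaptive bound, let $\mathbf B$ take values $B^{(j)}$ of rank at most $n-1$ with probabilities $p_j$. Choose a unit vector $\varphi_1$ orthogonal to the ranges of all $(B^{(j)})^*$, and observe $y_1$.

The values of a unimodal density on a translate of $\mathbb Z$ sum to at most $1$ plus its maximum. Hence, for any $\epsilon>0$ and large $h$, the fractional part of $hy_1$ has density at most $1+\epsilon$, whatever $v$ is. Divide $[0,1)$ into intervals of lengths $p_j$. If the fractional part falls into the $j$th interval, continue with the linear method $B^{(j)}$. The remaining noise is independent of $y_1$, so the squared error is at most

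$$(1+\epsilon)\big(R^2\|M(\mathbf B)\|+\delta^2V(\mathbf B)\big).$$

By (4.2) this proves (4.3).

It follows that $e^{ran}\sim\Lambda_\infty$, and Lemma 2 gives the orders of $N_C^{ran}$ and $N_C^{ada}$. It also shows that $N^*(C):=\min\{n:\Gamma_n\le C\Lambda_\infty\}\asymp n_\delta$. For fixed small $\epsilon$ and small $\delta$, (4.3) yields

$$N^*(C+\epsilon)-k_\delta\le N_C^{ada}\le N^*(C-\epsilon)+1 .$$

Let $C_0=(1+C)/2$. Convexity of $\Gamma_n^2$ between $N^*(C+\epsilon)$ and $N^*(C_0)$ gives

$$N^*(C-\epsilon)\le N^*(C+\epsilon)+\frac{4C\epsilon}{C^2-C_0^2}N^*(C_0)+1 .$$

As $\epsilon$ is arbitrary, $N_C^{ada}\sim N^*(C)$. □

*Remark 2.* The idea of using noisy data as a source of random numbers is due to Plaskota [19]. For exact data, the optimal randomized linear methods in Hilbert spaces were found by Novak [15]. The methods of the next section interpolate between his random selection of coordinates and Pinsker's filter.

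## 5. Exact constants. Fixed and adaptive designs

The conditions (2.1) and (2.2) allow oscillations between constant bounds. To evaluate the extremal problems we ask for more regularity. Let $G_m$ be the compression of $G$ to the range of $\Pi_m$.

**Assumption A.** We have $\ell_k/k\to1$ and

$$\|(I-\Pi_m)G\Pi_m\|_{HS}^2=o(m). \tag{5.1}$$

Moreover, the empirical distribution of the eigenvalues of $G_m^{-1}$ converges weakly to a probability measure $\rho$.

Any other positive limit of $\ell_k/k$ can be absorbed by rescaling $L$. Relation (5.1) is the Følner condition known from Szegő-type theorems, see [1]. In the commuting case of [12] its left side vanishes. We write $\bar w=\int w\,\rho(dw)$, and $\iint$ stands for integration with respect to $du\,\rho(dw)$ over $[0,1]\times[D^{-2},d^{-2}]$.

We first construct a basis which nearly diagonalizes both $L$ and $G$.

**Lemma 6.** *Under Assumption A there are an orthonormal basis $\{g_k\}$, numbers $w_k\in[D^{-2},d^{-2}]$ and a non-decreasing sequence $\tilde\ell_k\sim k$ with the following properties. For real $m\to\infty$ put $u_k=\tilde\ell_k/m$ and $m'=\#\{k:u_k<1\}$. Then $g_1,\dots,g_{m'}$ span the range of $\Pi_{m'}$, and*

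(a) *$\max_{k\le m'}\|m^{-t}L^tg_k-u_k^tg_k\|\to0$ for each $t\ge0$;*

(b) *$\sum_{k\ge1}u_k^{2s}\langle Tv,g_k\rangle^2\le m^{-2s}\|v\|^2$ for all $v$;*

(c) *$\sum_{k\le m'}\|Gg_k-w_k^{-1}g_k\|^2=o(m)$;*

(d) *$m^{-1}\sum_{k\le m'}\phi(u_k,w_k)\to\iint\phi$ for each continuous $\phi$.*

*Proof.* Let $\epsilon(m)=\sup_{i\ge m}i^{-1}\|(I-\Pi_i)G\Pi_i\|_{HS}^2$, which tends to $0$. Define $m_0=0$, $m_1=1$ and

$$m_{j+1}=m_j+1+\big\lfloor m_j\sqrt{\epsilon(m_j)}\big\rfloor .$$

Then $m_{j+1}/m_j\to1$. Put $\Delta_j=\Pi_{m_{j+1}}-\Pi_{m_j}$. For $m_j<k\le m_{j+1}$ let $g_k$ be orthonormal eigenvectors of the compression of $G$ to the range of $\Delta_j$, with eigenvalues $1/w_k$, and let $\tilde\ell_k=\ell_{m_j+1}$.

Then $m'$ is one of the $m_j$, and $m'\sim m$. On the block containing $k$, the spectrum of $L$ lies between $\tilde\ell_k$ and $(1+o(1))\tilde\ell_k$. This gives (a) and (b). The contribution of the $j$th block, $j\ge1$, to the sum in (c) is

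$$\|(I-\Delta_j)G\Delta_j\|_{HS}^2\le2\epsilon(m_j)m_{j+1}=o(m_{j+1}-m_j),$$

which proves (c).

By (c) and the Hoffman–Wielandt inequality, the eigenvalues of $G_{m_j}$ can be matched with the numbers $1/w_k$, $k\le m_j$, with mean square difference tending to $0$. Hence the empirical distribution of $w_1,\dots,w_i$ tends to $\rho$, first along $i=m_j$ and then along all $i$. Taking differences proves (d) for products of the indicator of an interval in $u$ with a continuous function of $w$. Uniform approximation gives the general case. □

Our methods will observe the $k$th coordinate with some probability $\sigma$ and then damp it by a factor $h$. A parameter $\eta\in[0,\infty]$ plays the role of the price of one observation. Define

$$z_\eta(u,w)=\max\Big\{\frac{1-u^s}{1+u^s},\ \Big(1+\frac{4u^{2b}w}\eta\Big)^{-1/2}\Big\},$$

where the second entry is read as $0$ for $\eta=0$ and as $1$ for $\eta=\infty$. Let

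$$\sigma_\eta=(1-u^{2s})\frac{(1+z_\eta)^2}{4z_\eta},\qquad h_\eta=\frac{2z_\eta}{1+z_\eta},\qquad\omega(\eta)=\iint\sigma_\eta,\qquad J(\eta)=\iint\sigma_\eta h_\eta^2u^{2b}w .$$

For $\eta=0$ this gives $\sigma_0=1$ and Pinsker's filter $h_0=1-u^s$. For every $\eta$, the functions $\sigma_\eta$ and $h_\eta$ are continuous with values in $[0,1]$, and

$$\sigma_\eta h_\eta(2-h_\eta)=1-u^{2s},\qquad\sigma_\eta h_\eta^2=(1-u^{2s})z_\eta . \tag{5.2}$$

On $[0,\infty]$, $\omega$ is continuous and non-increasing, and $J$ is continuous and non-decreasing. For $\eta>0$ we have $\sigma_\eta<1$ near $u=1$, so $\omega(\eta)<1$. With

$$p=2b+1,\qquad q=2s,$$

the boundary values are

$$\omega(0)=1,\qquad\omega(\infty)=\frac q{q+1},\qquad J(0)=\frac{2s^2\,\bar w}{p(p+s)(p+2s)} .$$

**Lemma 7.** *Let $0\le u<1$ and $0\le\eta<\infty$. Among all $\sigma\in[0,1]$ and $h\ge0$ with $\sigma h(2-h)\ge1-u^{2s}$, the pair $(\sigma_\eta,h_\eta)$ minimizes $\sigma h^2u^{2b}w+\eta\sigma$. The minimal value $\psi_\eta(u,w)$, extended by $0$ for $u\ge1$, is continuous.*

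*Proof.* We may assume that $h\le1$ and that the constraint is an equality. With $z=h/(2-h)\in(0,1]$, the condition $\sigma\le1$ becomes $z\ge(1-u^s)/(1+u^s)$. The objective becomes

$$(1-u^{2s})\Big(zu^{2b}w+\eta\frac{(1+z)^2}{4z}\Big).$$

This is convex in $z$, and its minimum on the admissible interval is at $z_\eta$. Continuity follows from the formula. □

The following proposition describes the exchange between variance and rank at a given bias.

**Proposition 2.** *Let Assumption A hold, and let $m\to\infty$.*

(i) *For $0\le\eta<\infty$, uniformly over $n$ and over all $\mathbf B$ with $\operatorname{rank}\mathbf B\le n$ and $\|M(\mathbf B)\|\le m^{-q}$,*

$$m^{-p}V(\mathbf B)+\eta\,n/m\ge J(\eta)+\eta\,\omega(\eta)-o(1).$$

(ii) *For $0\le\eta\le\infty$ there are $\mathbf B$ with*

$$\|M(\mathbf B)\|\le m^{-q},\qquad\operatorname{rank}\mathbf B\le(\omega(\eta)+o(1))m,\qquad V(\mathbf B)=(J(\eta)+o(1))m^p .$$

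*They are non-random for $\eta=0$.*

*Proof.* (i) Write $\Pi=\Pi_{m'}$ and $\mathbf H=\mathbf BSL^{-b}$. For $\theta$ in the range of $\Pi$, apply the bias bound to $v=L^s\theta$. This gives

$$\mathbf E\|\theta-\mathbf H\theta\|^2\le m^{-2s}\|L^s\theta\|^2,\qquad\text{hence}\qquad\mathbf E\|\mathbf H\theta\|^2\le c\|\theta\|^2 . \tag{5.3}$$

Let $\mathbf P$ project onto the range of $\mathbf B$. Put $\sigma_k=\mathbf E\|\mathbf Pg_k\|^2$ and $\gamma_k=\mathbf E\|\mathbf Hg_k\|^2$. Then $\sigma_k\le1$, $\sum_k\sigma_k\le n$, and $\mathbf E\langle\mathbf Hg_k,g_k\rangle\le\sqrt{\sigma_k\gamma_k}$. So (5.3) implies

$$1-2\sqrt{\sigma_k\gamma_k}+\gamma_k\le\tilde u_k^{2s},\qquad\tilde u_k:=\|L^sg_k\|^{1/s}/m .$$

By (a), $\tilde u_k=u_k+o(1)$ uniformly in $k\le m'$. If $\tilde u_k<1$, then $\sigma_k>0$ and Lemma 7 applies with $h=\sqrt{\gamma_k/\sigma_k}$. Otherwise $\psi_\eta(\tilde u_k,w_k)=0$. Since the $\gamma_k$ are bounded, in both cases

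$$\gamma_ku_k^{2b}w_k+\eta\sigma_k\ge\psi_\eta(u_k,w_k)-o(1),\qquad k\le m'. \tag{5.4}$$

It remains to relate the $\gamma_k$ to the variance. The operator $SG_{m'}^{-1/2}$ is an isometry on the range of $\Pi$. Therefore

$$V(\mathbf B)\ge\operatorname{tr}(WG_{m'}^{-1}),\qquad W=\mathbf E\,(\mathbf HL^b\Pi)^*(\mathbf HL^b\Pi).$$

By (5.3), $\|W\|\le cm^{2b}$, and so $\|W\|_{HS}\le cm^{2b+1/2}$. By (c) and the resolvent identity, $G_{m'}^{-1}$ differs from $\operatorname{diag}(w_k)$, taken in the basis $\{g_k\}$, by $o(\sqrt m)$ in Hilbert–Schmidt norm. By (a) and (5.3), $\langle Wg_k,g_k\rangle=m^{2b}(\gamma_ku_k^{2b}+o(1))$ uniformly. Together these facts give

$$m^{-p}V(\mathbf B)\ge\frac1m\sum_{k\le m'}\gamma_ku_k^{2b}w_k-o(1).$$

Now sum (5.4), use (d), and note that $\iint\psi_\eta=J(\eta)+\eta\omega(\eta)$.

(ii) For $k\le m'$ put $\sigma_k=\sigma_\eta(u_k,w_k)$ and $h_k=h_\eta(u_k,w_k)$. We select indices by systematic sampling. Place half-open intervals of lengths $\sigma_k$ end to end, and let $\mathbf I$ consist of those $k$ whose interval meets $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. Then $\mathbf P(k\in\mathbf I)=\sigma_k$, and by (d)

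$$|\mathbf I|\le1+\sum_{k\le m'}\sigma_k=(\omega(\eta)+o(1))m .$$

Define

$$\mathbf H=\sum_{k\in\mathbf I}h_k\langle\cdot,g_k\rangle g_k,\qquad\mathbf B=\mathbf HL^b\Pi S^+ .$$

Then $\mathbf BK=\mathbf HT$. By (5.2) and (b),

$$\mathbf E\|(T-\mathbf BK)v\|^2=\sum_{k\ge1}\min\{u_k^{2s},1\}\langle Tv,g_k\rangle^2\le m^{-q}\|v\|^2 .$$

Further, $V(\mathbf B)=\sum_{k\le m'}\sigma_kh_k^2\langle G^{-1}L^bg_k,L^bg_k\rangle$. The identity

$$G^{-1}g_k-w_kg_k=-w_kG^{-1}(Gg_k-w_k^{-1}g_k)$$

and (c) show that $\sum_{k\le m'}|\langle G^{-1}g_k,g_k\rangle-w_k|=o(m)$. With (a) and (d) we conclude that $V(\mathbf B)=(J(\eta)+o(1))m^p$. □

To state the main result, put

$$m_\delta=\Big(\frac{qR^2}{pJ(0)\delta^2}\Big)^{\frac1{p+q}},\qquad E_\delta^2=\frac{p+q}p\,R^2m_\delta^{-q}. \tag{5.5}$$

For $t>0$ let

$$F(t)=\min_{0<\tau\le t}\frac{p\tau^{-q}+q\tau^p}{p+q},\qquad F^{ada}(t)=\min_{\substack{\tau>0,\ \eta\in[0,\infty]\\ \tau\omega(\eta)\le t}}\frac{p\tau^{-q}+q\tau^pJ(\eta)/J(0)}{p+q}. \tag{5.6}$$

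The first minimum is attained at $\tau=\min\{t,1\}$.

**Theorem 3.** *Assume (2.1), (2.2) and Assumption A, and let $p=2b+1$, $q=2s$. Then $e^{ran}\sim E_\delta$ as $\delta\to0$. If $n/m_\delta\to t\in(0,\infty)$, then*

$$(r_n^{ran}/e^{ran})^2\to F(t),\qquad(r_n^{ada}/e^{ran})^2\to F^{ada}(t). \tag{5.7}$$

*For every $C>1$,*

$$N_C^{ran}\sim\kappa_Cm_\delta,\qquad N_C^{ada}\sim\kappa_C^{ada}m_\delta,\qquad m_\delta=\Big(\frac{(p+s)(p+2s)R^2}{s\,\bar w\,\delta^2}\Big)^{\frac1{2\mu+2a+1}}.$$

*Here $\kappa_C$ is the root in $(0,1)$ of*

$$p\kappa^{-q}+q\kappa^p=(p+q)C^2, \tag{5.8}$$

*and $\kappa_C^{ada}$ is the unique solution of $F^{ada}(\kappa)=C^2$. Moreover,*

$$\frac{2s}{2s+1}\le\frac{\kappa_C^{ada}}{\kappa_C}<1,\qquad\lim_{C\to\infty}\frac{\kappa_C^{ada}}{\kappa_C}=\frac{2s}{2s+1}. \tag{5.9}$$

*Proof.* The proof has three steps.

*Step 1: the minimal errors.* We show that $\Gamma_n^2/E_\delta^2\to F^{ada}(t)$ and $\Lambda_n^2/E_\delta^2\to F(t)$. For $m=\tau m_\delta$ and any number $J'$,

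$$R^2m^{-q}+\delta^2J'm^p=E_\delta^2\,\frac{p\tau^{-q}+q\tau^pJ'/J(0)}{p+q}. \tag{5.10}$$

The upper bounds follow from (4.2) and Proposition 2(ii), applied with $\tau$ slightly below a minimizer in (5.6). For $\Lambda_n$ we take $\eta=0$.

For the lower bound on $\Gamma_n$, choose $\mathbf B$ attaining (4.2) up to $o(E_\delta^2)$, and define $m$ by $\|M(\mathbf B)\|=m^{-q}$. The squared error is $O(E_\delta^2)$. Hence $m\ge cm_\delta$, and Proposition 2(i) with $\eta=0$ gives $m=O(m_\delta)$. From any sequence $\delta\to0$ we can therefore extract one along which

$$m/m_\delta\to\tau\in(0,\infty),\qquad m^{-p}V(\mathbf B)\to J'<\infty .$$

With $\omega'=t/\tau$, Proposition 2(i) gives

$$J'\ge J(\eta)+\eta\,(\omega(\eta)-\omega')\qquad\text{for all }0\le\eta<\infty .$$

It follows that some $\eta_*$ satisfies $\omega(\eta_*)\le\omega'$ and $J(\eta_*)\le J'$:

- If $\omega'\ge1$, take $\eta_*=0$.
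- If $\omega(\infty)<\omega'<1$, take a solution of $\omega(\eta_*)=\omega'$.
- If $\omega'\le\omega(\infty)$, letting $\eta\to\infty$ forces $\omega'=\omega(\infty)$ and $J'\ge J(\infty)$, so take $\eta_*=\infty$.

By (5.10), the limit of $\Gamma_n^2/E_\delta^2$ along this sequence is at least $F^{ada}(t)$.

For $\Lambda_n$ we argue in the same way with non-random $B$. Now $\|T-BK\|\ge\ell_{n+1}^{-s}$ gives $\tau\le t$, and $\eta=0$ gives $J'\ge J(0)$. So the limit is at least $F(t)$. Without the rank constraint this argument yields $\Lambda_\infty\sim E_\delta$. Since $k_\delta=o(m_\delta)$, Theorem 2 proves $e^{ran}\sim E_\delta$ and (5.7).

*Step 2: the complexities.* By (4.1) and Step 1, $F^{ada}$ is a pointwise limit of convex functions. Hence it is convex and continuous. It is non-increasing, equals $1$ for $t\ge1$, and satisfies

$$F^{ada}(t)\ge F\big(t(q+1)/q\big), \tag{5.11}$$

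because $\omega\ge q/(q+1)$ and $J\ge J(0)$. So $F^{ada}$ tends to infinity at $0$ and is strictly decreasing wherever it exceeds $1$. The same is true of $F$. The minimal errors are monotone in $n$, so (5.7) gives the asymptotics of both complexities.

*Step 3: the comparison.* The lower bound in (5.9) follows from (5.11). Taking $\eta=\infty$ in (5.6) shows that the two sides of (5.11) are asymptotically equal as $t\to0$. Since $F(t)\sim pt^{-q}/(p+q)$ as $t\to0$, the limit in (5.9) follows.

For the strict inequality fix $t\in(0,1)$, let $\eta\downarrow0$, and put $\epsilon=1-\omega(\eta)$. Then $\epsilon>0$ and $\epsilon\to0$. The pair $(\sigma_0,h_0)$ is admissible in Lemma 7, so $J(\eta)\le J(0)+\eta\epsilon$. Choosing $\tau=t/(1-\epsilon)$ in (5.6), we get

$$F^{ada}(t)\le F(t)+\epsilon\,tF'(t)+o(\epsilon).$$

As $F'(t)<0$, this gives $F^{ada}(t)<F(t)$. With $t=\kappa_C$ we obtain $\kappa_C^{ada}<\kappa_C$. □

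For deterministic noise, the mean of $\rho$ is replaced by the largest point $w^*$ of its support.

**Theorem 4.** *Assume (2.1), (2.2), Assumption A and $b>0$. Suppose also that $w^*$ is the largest point of the essential spectrum of $G^{-1}$. Define $m_\delta$, $E_\delta$ and $\kappa_C$ by (5.5) and (5.8), now with $p=2b$, $q=2s$, and with $J(0)$ replaced by*

$$J^{det}=w^*\max_{0\le u\le1}u^{2b}(1-u^{2s})=w^*\,\frac s{s+b}\Big(\frac b{s+b}\Big)^{b/s}.$$

*Then $e^{det}\sim E_\delta$, and $N_C^{det}\sim\kappa_Cm_\delta$ for every $C>1$.*

*Proof.* It suffices to show that $\beta(m^{-q})\sim J^{det}m^p$ as $m\to\infty$. Indeed, (3.1) and the analog of (5.10) then give $e^{det}\sim E_\delta$, and $(r_n^{det}/E_\delta)^2\to F(t)$ for $n/m_\delta\to t$.

Test the inequality defining $\beta(m^{-q})$ with $v=L^{s+b}g_k$, for which $\|Kv\|^2=1/w_k$. By (a),

$$\beta(m^{-q})\ge m^p\big(w_ku_k^{2b}(1-u_k^{2s})-o(1)\big),\qquad k\le m'.$$

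By (d), the maximum of the bracket over $k\le m'$ has lower limit at least $J^{det}$.

Conversely, let $\epsilon>0$. We have $G^{-1}\le(w^*+\epsilon)I+Y$ for some finite rank operator $Y\ge0$. For large $i$,

$$Y\le2\Pi_iY\Pi_i+2(I-\Pi_i)Y(I-\Pi_i)\le2\|Y\|\Pi_i+\epsilon I .$$

So $G$ dominates the inverse of the diagonal operator $(w^*+2\epsilon)I+2\|Y\|\Pi_i$. Consequently

$$\beta(m^{-q})\le\sup_k\big(w^*+2\epsilon+2\|Y\|\mathbf 1_{k\le i}\big)\,\ell_k^{2b}\big(1-(\ell_k/m)^{2s}\big)_+\le\Big(1+\frac{2\epsilon}{w^*}\Big)J^{det}m^p+O(1).$$

Since $p>0$ and $\epsilon$ is arbitrary, the proof is complete. □

## 6. Application to the equations of Abel and Symm

**Example 1.** Let $X=L_2(0,1)$ and

$$Ax(t)=\frac1{\sqrt\pi}\int_t^1\frac{x(t')}{\sqrt{t'-t}}\,dt' .$$

The singular numbers satisfy $s_k(A)\sim(\pi k)^{-1/2}$, see [4]. For $L=(\pi A^*A)^{-1}$ we thus have $\ell_k\sim k$, $a=1/2$ and $G=\pi^{-1}I$. All our assumptions hold, with $\bar w=w^*=\pi$.

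Take $\mu=1$ and $\nu=0$, the case treated in [12, Sect. 7]. The order $\delta^{-1/2}$ found there for white noise becomes

$$N_C^{ran}\sim\Big(C^2-\sqrt{C^4-1}\Big)^{1/2}\Big(\frac{12}\pi\Big)^{1/4}\Big(\frac R\delta\Big)^{1/2}.$$

Adaptive designs save a positive fraction of these observations, and the fraction tends to $1/3$ as $C\to\infty$. For deterministic noise,

$$N_C^{det}\sim\sqrt3\,\pi^{-1/3}\kappa\,(R/\delta)^{2/3},\qquad\text{where }\kappa^{-2}+2\kappa=3C^2,\quad0<\kappa<1 .$$

**Example 2.** Let $\gamma$ be a regular, $1$-periodic $C^\infty$ parametrization of a Jordan curve whose logarithmic capacity is not $1$. Symm's equation for the density with respect to arc length has the operator

$$Ax(t)=\int_0^1\log|\gamma(t)-\gamma(t')|\,x(t')\,|\gamma'(t')|\,dt'$$

in $L_2(0,1)$. Let $\{f_k\}$ be the real trigonometric basis, with $\ell_1=1$ and $\ell_{2j}=\ell_{2j+1}=2j$. Let $Z$ denote multiplication by $|\gamma'|$. It is classical that $A+L^{-1}Z$ has a smooth kernel and that $A:X^\lambda\to X^{\lambda+1}$ is an isomorphism for every $\lambda$, see [20].

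Since the commutator $[Z,L]$ is bounded, $S+Z$ and $G-Z^2$ are compact. The operator $Z^2$ satisfies (5.1), because its Fourier coefficients decay rapidly. By Szegő's theorem [6], the eigenvalues of its compressions are asymptotically distributed like $|\gamma'(t)|^2$ with $t$ uniform. A compact $Y$ has $\|Y\Pi_m\|_{HS}^2=o(m)$, so it affects neither property. Hence Theorem 3 applies, and so does Theorem 4 if $\nu>-1$, with $a=1$ and

$$\bar w=\int_0^1|\gamma'(t)|^{-2}\,dt,\qquad w^*=\max_t|\gamma'(t)|^{-2}.$$

If $|\gamma'|$ is not constant, $A^*A$ does not commute with $L$.

In this example the white noise constant for fixed designs is attained by $f_1,\dots,f_n$, a design which does not depend on the curve. To see this, let $\chi(u)=u^b(1-u^s)_+$ and $B=n^b\chi(L/n)S^{-1}$. Then $\|T-BK\|\le n^{-s}$. Since $\langle G^{-1}f_k,f_k\rangle\to\bar w$, we also have $\|B\|_{HS}^2\sim J(0)n^{2b+1}$.

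Approximating $1/|\gamma'|$ uniformly by trigonometric polynomials shows that $\|[\chi(L/n),Z^{-1}]\|\to0$. Moreover, $\chi(L/n)(I-\Pi_n)=0$, and $S^{-1}+Z^{-1}$ is compact. Thus $\|B(I-\Pi_n)\|=o(n^b)$. Finally $\|(I-\Pi_n)K\|\le cn^{-s-b}$, because $K$ maps $X$ boundedly into $X^{s+b}$. We conclude that

$$\|T-B\Pi_nK\|\le(1+o(1))n^{-s},\qquad\|B\Pi_n\|_{HS}\le\|B\|_{HS}.$$

By (5.10) and Theorem 3, the method $B\Pi_n$ has error $(1+o(1))r_n^{ran}$ whenever $n/m_\delta\to t\in(0,1]$.

## 7. Concluding discussion

The two noise models differ in more than the exponent in (1.2). In Theorem 4 the constant is governed by the worst noise amplification $w^*$, and adaption is useless by Theorem 1. In Theorem 3 the constant for fixed designs is governed by the mean amplification $\bar w$, while the formula for adaptive designs involves the whole distribution $\rho$.

The gain from adaption comes from randomness alone. The method in Theorem 2 spends one observation on drawing a design, and learns nothing about the solution from it. Lemma 4 remains valid for methods with an independent source of random numbers, by conditioning on that source. So these methods have the same asymptotic complexity as adaptive ones.

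The explicit constants rest on Assumption A. Without it, the white noise problem is described by the extremal quantities of Theorem 2, and we do not claim a closed form. We have also taken $\mu$ and $R$ as known. Whether the same constants can be reached for unknown smoothness is not addressed here.
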